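\documentclass[10pt,a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\rmd}{\mathrm{d}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{A characterization of unimodal free L\'evy processes\\ and a phase transition beyond free self-decomposability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the free L\'evy processes which are unimodal at all times, with no symmetry or moment assumption. The condition is linear in the free characteristic triplet, so sums of freely independent unimodal free L\'evy processes are unimodal. We show that a free L\'evy density $|t|^{\alpha-1}h(t)$, with $h$ non-increasing in $|t|$ on each half-line, guarantees unimodality if and only if $\alpha\leq\alpha_*=0.783\ldots$; free self-decomposability is the case $\alpha=0$. This proves one conjecture of Hasebe and Sakuma and disproves another. We also prove unimodality for generalized Marchenko-Pastur laws with log-concave population when the dimension is at least the sample size, and for all real linear combinations of free random variables with freely infinitely divisible Fuss-Catalan distributions.
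\end{abstract}

\section{Introduction}

A measure on $\R$ is \textit{unimodal with mode $M$} if it has the form $w\delta_M+f(x)\,\rmd x$, where $w\geq0$ and $f$ is non-decreasing to the left of $M$ and non-increasing to the right of $M$. Every freely infinitely divisible distribution $\mu$ generates a semigroup $\{\mu^{\boxplus s}\}_{s>0}$, which consists of the marginal distributions of a free L\'evy process. The process is called \textit{unimodal} if all these distributions are unimodal.

Unimodality was proved for the free stable distributions by Biane \cite[Appendix]{BP99} and for the free gamma distributions by Haagerup and Thorbj{\o}rnsen \cite{HaT14}. The general results are due to Hasebe and Thorbj{\o}rnsen and to Hasebe and Sakuma:

\begin{prop}[Theorem 4.2 in \cite{HT16}, Theorems 4.1 and 5.1 in \cite{HS17}]\label{prop:known}
Let $\mu$ be freely infinitely divisible, with free L\'evy measure $\nu$.
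\begin{enumerate}[{\rm (i)}]
\item If $\mu$ is freely self-decomposable, then it is unimodal.
\item If $\mu$ is symmetric, then $\mu^{\boxplus s}$ is unimodal for all $s>0$ if and only if $\nu$ is unimodal with mode $0$.
\item If $\nu$ has bounded support, then $\mu^{\boxplus s}$ is unimodal for all large $s$.
\end{enumerate}
\end{prop}

Parts (i) and (ii) mirror classical theorems of Yamazato \cite{Yam78} and of Medgyessy and Wolfe \cite{Med67,Wol78}. As noted in \cite{HS17}, without symmetry no necessary and sufficient condition is known even in the classical case. Hasebe and Sakuma made two conjectures about non-symmetric processes. The first \cite[Conjecture 4.6]{HS17} says that a free L\'evy process is unimodal exactly when the classical L\'evy process with the same triplet is. The second \cite[Conjecture 4.7]{HS17} says that some non-unimodal distribution has a free L\'evy measure which is unimodal with mode $0$.

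Our starting point is the work of M{\l}otkowski, Sakuma and Ueda \cite{MSU} on the Fuss-Catalan distributions $\mu(p,r)$. They showed that $\mu(p,r)$ is freely self-decomposable only for $1\leq p=r\leq2$. Yet they found, by direct computation, that other freely infinitely divisible members of the family, such as $\mu(2r,r)$ with $r\geq1$, are unimodal. These distributions are not symmetric either. One is led to ask which property of the free L\'evy measure is really responsible for unimodality. We answer this question here.

\subsection{Main results}

Let $\mu$ be freely infinitely divisible, with semicircular component $a$ and free L\'evy measure $\nu$. Put $\Sigma_\mu(\rmd t):=a\delta_0(\rmd t)+t^2\nu(\rmd t)$, and for $z=x+iy$, $y>0$, define
\begin{equation}\label{eq:AJ}
A_\mu(z):=\int_\R\frac{\Sigma_\mu(\rmd t)}{|z-t|^2},\qquad
J_\mu(z):=\int_\R\frac{x(x^2+y^2)-(x^2-y^2)t}{|z-t|^4}\,\Sigma_\mu(\rmd t).
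\end{equation}
We also put
\[
T(\mu):=\sup\{s>0:\mu^{\boxplus s}\text{ is not unimodal}\}\in[0,\infty],\qquad\sup\emptyset:=0.
\]
In Section~3 we prove:

\begin{thm}\label{thm:criterion}
For freely infinitely divisible distributions $\mu,\mu_1,\mu_2$ the following hold.
\begin{enumerate}
\item For $s>0$, the distribution $\mu^{\boxplus s}$ is unimodal if and only if $xJ_\mu(x+iy)\geq0$ whenever $0<y<|x|$ and $A_\mu(x+iy)=1/s$.
\item $\mu^{\boxplus s}$ is unimodal for all $s>0$ if and only if
\begin{equation}\label{eq:linear}
xJ_\mu(x+iy)\geq0\qquad\text{for all }0<y<|x|.
\end{equation}
\item $T(\mu_1\boxplus\mu_2)\leq\max\{T(\mu_1),T(\mu_2)\}$. In particular, the sum of two freely independent unimodal free L\'evy processes is unimodal.
\end{enumerate}
\end{thm}

Unimodality with an unspecified mode is not a linear condition, and the mode of a non-symmetric process moves with time. The point of the theorem is that \eqref{eq:linear} is nevertheless linear in $(a,\nu)$ and does not involve the mode.

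For $\alpha\geq0$ let $\calU_\alpha$ be the class of freely infinitely divisible distributions with any $a\geq0$ and with
\[
\nu(\rmd t)=|t|^{\alpha-1}h(t)\,\rmd t,\qquad h\text{ non-decreasing on }(-\infty,0)\text{ and non-increasing on }(0,\infty).
\]
These are the free counterparts of Jurek's classes \cite{Jur88}, and they increase with $\alpha$. The class $\calU_0$ consists of the freely self-decomposable distributions and $\calU_1$ is the free Jurek class, see \cite[Definition 2.3]{HS17}. In Section~4 we find the exact range of the free Yamazato theorem on this scale.

\begin{thm}\label{thm:threshold}
Let $\alpha_*=0.783\ldots$ be the unique solution in $(0,1)$ of
\begin{equation}\label{eq:alpha}
(1-\alpha)\pi+(1+\alpha)\arcsin\frac{\sqrt{1-\alpha}}{2}=\arcsin\frac{1+\alpha}{2}.
\end{equation}
All distributions in $\calU_\alpha$ are unimodal if and only if $\alpha\leq\alpha_*$.
\end{thm}

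The classical threshold is $0$. Consequently Conjecture~4.6 of \cite{HS17} is false and Conjecture~4.7 is true.

In Section~5 we turn to the free compound Poisson distribution $\Pi(s,\rho)$ with rate $s$ and jump distribution $\rho$. It is also the generalized Marchenko-Pastur law with population spectrum $\rho$, where $s$ is the ratio of the dimension to the sample size.

\begin{thm}\label{thm:MP}
Let $X\geq0$ be a random variable with distribution $\rho$.
\begin{enumerate}
\item If $X^\alpha$ is unimodal, with any mode, for some $\alpha\in[1/2,\alpha_*]$, then $\Pi(s,\rho)$ is unimodal for every $s\geq1$. This applies whenever $X$ or $\log X$ has a log-concave density.
\item For every $\alpha>\alpha_*$ and $s\geq1$ there is a bounded $X$ such that $X^\alpha$ is unimodal and $\Pi(s,\rho)$ is not.
\end{enumerate}
\end{thm}

So unimodality of the population standard deviations is sufficient, while unimodality of the population variances is not. In Section~6 we return to the Fuss-Catalan distributions, among which the threshold $\alpha_*$ is already visible.

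\begin{thm}\label{thm:FC}
For the Fuss-Catalan distributions the following hold.
\begin{enumerate}
\item If $\mu(p,r)$ is freely infinitely divisible, then $T(\mu(p,r))\leq1$. Every real linear combination of free random variables with such distributions is unimodal.
\item Suppose that $r>0$ and $p\geq2r+1$. Then $T(\mu(p,r))=0$ if $r/(p-r)\leq\alpha_*$, and $T(\mu(p,r))=1$ otherwise.
\end{enumerate}
\end{thm}

The proofs use Huang's density formula \cite{Huang} and the idea, taken from \cite{HaT14,HT16,HS17}, of studying $A_\mu$ on circles tangent to $\R$ at $0$. The closest earlier argument is \cite[Lemma 3.7]{HT16}. There the kernel of $J_\mu$ and the angle $\pi/4$ already appear, and self-decomposability is used to prove a convexity property on the upper part of each circle. The new ingredient is Lemma~\ref{lem:middle}, which controls the upper half of the circle for an arbitrary free L\'evy measure.

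Throughout, $\C^+$ and $\C^-$ are the open upper and lower half-planes, and $D_c\mu$ is the image of $\mu$ under $t\mapsto ct$.

\section{Preliminaries from free probability}

\subsection{Freely infinitely divisible distributions}

By Bercovici and Voiculescu \cite{BV93}, the freely infinitely divisible distributions are those whose free cumulant transform can be written as
\[
C_\mu(w)=aw^2+\eta w+\int_\R\left(\frac1{1-wt}-1-wt\mathbf{1}_{[-1,1]}(t)\right)\nu(\rmd t),\qquad w\in\C^-,
\]
with $a\geq0$, $\eta\in\R$, $\nu(\{0\})=0$ and $\int\min\{1,t^2\}\,\nu(\rmd t)<\infty$. The triplet $(a,\eta,\nu)$ is additive under $\boxplus$, and the triplet of $\mu^{\boxplus s}$ is $(sa,s\eta,s\nu)$. The functions $A_\mu$ and $J_\mu$ behave in the same way.

The measure $\Sigma_\mu$ integrates $(1+t^2)^{-1}$, so $A_\mu$ and $J_\mu$ are smooth on $\C^+$. It vanishes only when $\mu$ is a point mass. In all other cases $A_\mu>0$ and $\partial_yA_\mu<0$. Differentiation under the integral sign gives
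\begin{equation}\label{eq:DA}
J_\mu=-\tfrac12\calD A_\mu,\qquad\text{where}\quad\calD:=(x^2-y^2)\partial_x+2xy\,\partial_y.
\end{equation}
On holomorphic functions $\calD$ acts as $z^2\frac{\rmd}{\rmd z}$. In polar coordinates $z=Re^{i\varphi}$ it equals $R^2\cos\varphi\,\partial_R+R\sin\varphi\,\partial_\varphi$.

\subsection{Densities and atoms}

The following description is due to Huang \cite[Theorem 3.10]{Huang}. For this formulation, including the mass of the atom, see \cite[Section 2.3 and Theorem 3.4]{HS17}.

\begin{prop}\label{prop:Huang}
Let $\mu$ be freely infinitely divisible. The function $v(x):=\inf\{y>0:A_\mu(x+iy)<1\}$ is continuous on $\R$. There is a homeomorphism $\psi$ of $\R$ such that $\mu=w\delta_{\psi(0)}+f(x)\,\rmd x$, where
\[
f(\psi(x))=\frac{v(x)}{\pi(x^2+v(x)^2)}\qquad\text{whenever }x+iv(x)\neq0.
\]
If $a=0$ and $\nu(\R)<1$, then $w=1-\nu(\R)$. Otherwise $w=0$.
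\end{prop}

By monotone convergence, $v(0)=0$ if and only if $a=0$ and $\nu(\R)\leq1$.

\subsection{Free compound Poisson and Fuss-Catalan distributions}

For a probability measure $\rho$ and $s>0$, the distribution $\Pi(s,\rho)$ is defined by
\[
C_{\Pi(s,\rho)}(w)=s\int_\R\frac{wt}{1-wt}\,\rho(\rmd t).
\]
We allow $\rho$ to have an atom at $0$. Then $\Sigma_{\Pi(s,\rho)}(\rmd t)=st^2\rho(\rmd t)$ and $\Pi(s,\rho)=\Pi(1,\rho)^{\boxplus s}$.

Let $Z$ be a $d\times n$ matrix with i.i.d.\ standardized entries, and let $\Gamma$ be a deterministic non-negative definite $d\times d$ matrix whose spectral distribution tends to $\rho$. If $d/n\to s$, the spectral distribution of $n^{-1}Z^*\Gamma Z$ tends to $\Pi(s,\rho)$, see \cite{MP67,Sil95}. This matrix has the same non-zero eigenvalues as the sample covariance matrix $n^{-1}\Gamma^{1/2}ZZ^*\Gamma^{1/2}$.

For $p\geq1$ and $0<r\leq p$, the Fuss-Catalan distribution $\mu(p,r)$ is the compactly supported distribution on $[0,\infty)$ with moments $\frac{r}{np+r}\binom{np+r}{n}$, see \cite{Mlot}. We need the following facts from \cite{Mlot} and \cite[Sections 3 and 4]{MSU}.

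\begin{prop}\label{prop:MSU}
The distribution $\mu(p,r)$ is freely infinitely divisible in exactly two cases:
\begin{enumerate}[{\rm (i)}]
\item $1\leq p=r\leq2$, and then $\mu(p,r)\in\calU_0$;
\item $0<r\leq\min\{p/2,p-1\}$, and then $\mu(p,r)=\Pi(1,\mu(p-r,r))$.
\end{enumerate}
\end{prop}

\section{General freely infinitely divisible distributions}

In this section we prove Theorem~\ref{thm:criterion}. Section 3.1 determines the sign of $J_\mu$ in the sector $|x|\leq y$. In Section 3.2 we use this to identify the only possible mode of $\mu$, which gives the criterion. Free convolution is treated in Section 3.3.

We drop the index $\mu$ where no confusion can arise. For a point mass we have $J=0$ and parts 1 and 2 are trivial, so in Sections 3.1 and 3.2 we assume $\Sigma\neq0$.

\subsection{The sector $|x|\leq y$}

For $c>0$ let $O_c:=\{z\in\C^+:y/|z|^2=c\}$. This is the circle with diameter $[0,i/c]$, with the origin removed. We parametrize it by $u=x/y\in\R$, so that
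\[
z=z_c(u):=\frac1{c(u-i)}.
\]
For $t\in\R$ put
\[
N:=(1-ctu)^2+c^2t^2,\qquad L:=u+(1-u^2)ct.
\]
We have $|z-t|^2=|z|^2N$, $x=cu|z|^2$, $y=c|z|^2$ and $|z|^{-2}=c^2(1+u^2)$. Therefore
\begin{equation}\label{eq:circle}
A(z_c(u))=c^2\int_\R\frac{1+u^2}{N}\,\Sigma(\rmd t),\qquad J(z_c(u))=c\int_\R\frac{L}{N^2}\,\Sigma(\rmd t).
\end{equation}

\begin{lem}\label{lem:middle}
For every $c>0$ there is $u_c\in(-1,1)$ such that $J(z_c(u))$ has the sign of $u-u_c$ for all $u\in[-1,1]$.
\end{lem}

\begin{proof}
Direct computation gives
\[
\frac{\partial}{\partial u}\frac{L}{1-u^2}=\frac{1+u^2}{(1-u^2)^2},\qquad
\frac{\partial}{\partial u}\frac{1+u^2}{N}=\frac{2L}{N^2}.
\]
Hence, for $|u|<1$ and every $t\in\R$,
\[
\frac{\partial}{\partial u}\left[\frac{L}{1-u^2}\left(\frac{1+u^2}{N}\right)^2\right]
=\frac{(1+u^2)^3}{(1-u^2)^2N^2}+\frac{4(1+u^2)L^2}{(1-u^2)N^3}>0.
\]
By \eqref{eq:circle}, the function $\frac{(1+u^2)^2}{1-u^2}J(z_c(u))$ is strictly increasing on $(-1,1)$. For $u=\pm1$ we have $L=\pm1$, so $J(z_c(-1))<0<J(z_c(1))$. The lemma follows by continuity.
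\end{proof}

Put $\Lambda:=\{z_c(u_c):c>0\}=\{z\in\C^+:|x|<y,\ J(z)=0\}$.

\begin{lem}\label{lem:min}
The minimum of $A$ on $O_c$ is attained at $z_c(u_c)$, and it is strictly increasing in $c$. In particular $A$ is injective on $\Lambda$.
\end{lem}

\begin{proof}
Since $\frac{\rmd}{\rmd u}A(z_c(u))=2cJ(z_c(u))$, the minimum over $|u|\leq1$ is attained at $u_c$. If $|u|>1$, then
\[
\frac N{1+u^2}=\frac1{1+u^2}-\frac{2ctu}{1+u^2}+c^2t^2
\]
increases when $u$ is replaced by $1/u$, because only the first term changes. Thus $A(z_c(1/u))\leq A(z_c(u))$, and the minimum at $u_c$ is global.

Let $c<c'$. The point $z_{c'}(u_{c'})$ lies inside the circle $O_c$, so it lies vertically below some $z\in O_c$. As $\partial_yA<0$, we get $A(z_c(u_c))\leq A(z)<A(z_{c'}(u_{c'}))$.
\end{proof}

\subsection{A criterion for unimodality}

Define the open set
\[
B_\mu:=\{x+iy:0<y<|x|,\ xJ_\mu(x+iy)<0\}.
\]

\begin{prop}\label{prop:criterion}
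The distribution $\mu$ is unimodal if and only if $A\neq1$ everywhere on $B_\mu$.
\end{prop}

\begin{proof}
We use the notation of Proposition~\ref{prop:Huang}. Put $\gamma(x):=x+iv(x)$, $V:=\{x:v(x)>0\}$ and $b(x):=\pi f(\psi(x))$. Then $\gamma(V)=\{z\in\C^+:A(z)=1\}$, and $\gamma(x)\in O_{b(x)}$ for $x\in V$.

\textit{Step 1. A distinguished point.} Consider the sets
\[
\Omega_\pm:=\{x+iy:0\leq y<\pm x\}\cup\{z\in\C^+:|x|\leq y,\ \pm J(z)>0\}.
\]
The closed upper half-plane is the disjoint union of $\Omega_+$, $\Omega_-$ and $\Lambda\cup\{0\}$. Since $\pm J>0$ on the ray $y=\pm x>0$, the sets $\Omega_\pm$ are relatively open.

By dominated convergence, $A(x+i|x|/2)\to0$ as $|x|\to\infty$. Hence $\gamma(x)\in\Omega_\pm$ when $\pm x$ is large. By connectedness, $\gamma$ meets $\Lambda\cup\{0\}$. It meets $\Lambda$ at most once, because $A$ is injective there. If it passes through $0$, then $A(iy)<1$ for all $y>0$; by Lemma~\ref{lem:min} we then have $A<1$ on $\Lambda$, and $\gamma$ does not meet $\Lambda$. So there is exactly one $x_0$ with $\gamma(x_0)\in\Lambda\cup\{0\}$. By connectedness again,
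\begin{equation}\label{eq:sides}
\gamma(x)\in\Omega_-\quad\text{for }x<x_0,\qquad\gamma(x)\in\Omega_+\quad\text{for }x>x_0.
\end{equation}
The function $b$ is continuous on $\R\setminus\{x_0\}$.

\textit{Step 2. Unimodality with mode $\psi(x_0)$.} By the implicit function theorem, $v$ is smooth on $V$ and $v'=-\partial_xA/\partial_yA$. For $x\in V$ and $z=x+iy=\gamma(x)$, formula \eqref{eq:DA} gives
\begin{equation}\label{eq:bprime}
b'(x)=\frac{-2xy+(x^2-y^2)v'(x)}{|z|^4}=\frac{2J(z)}{|z|^4\,\partial_yA(z)}.
\end{equation}
So $b'(x)$ has the sign of $-J(\gamma(x))$. By \eqref{eq:sides} and the definition of $\Omega_\pm$, the set $\gamma(V)$ avoids $B_\mu$ if and only if
\[
b'\geq0\ \text{ on }V\cap(-\infty,x_0)\qquad\text{and}\qquad b'\leq0\ \text{ on }V\cap(x_0,\infty).
\]
On each of the two half-lines $b$ is continuous, positive on $V$ and zero elsewhere. Hence this condition holds if and only if $b$ is non-decreasing on $(-\infty,x_0)$ and non-increasing on $(x_0,\infty)$. An atom can occur only if $v(0)=0$, and then $x_0=0$. We conclude that $A\neq1$ on $B_\mu$ if and only if $\mu$ is unimodal with mode $\psi(x_0)$.

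\textit{Step 3. No other point can be a mode.} There are three cases.

If $\gamma(x_0)\in\Lambda$, then $|x|<v(x)$ for $x$ near $x_0$. By \eqref{eq:sides} and \eqref{eq:bprime}, $b$ has a strict local maximum at $x_0$. So $f$ is not monotone in any neighbourhood of $\psi(x_0)$.

If $\gamma(x_0)=0$ and $\nu(\R)<1$, then $\mu$ has an atom at $\psi(x_0)$.

In the remaining case $x_0=0$, $a=0$ and $\nu(\R)=1$. For every $c>0$, formula \eqref{eq:circle} gives
\[
\int_\R A(z_c(u))\frac{\rmd u}{\pi(1+u^2)}=\int_\R\int_\R\frac{c^2t^2\,\rmd u}{\pi((1-ctu)^2+c^2t^2)}\,\nu(\rmd t)=1,
\]
while $A(z_c(0))=A(i/c)<1$. Hence $A=1$ somewhere on $O_c$, which means that $b$ takes every value $c>0$. Since $b(x)\leq1/(2|x|)$, the density is unbounded in every neighbourhood of $\psi(x_0)$.

In each case, if $\mu$ is unimodal then its mode is $\psi(x_0)$. Together with Step 2 this proves the proposition.
\end{proof}

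\subsection{Unimodality for free convolutions}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Passing from $\mu$ to $\mu^{\boxplus s}$ multiplies $A$ by $s$ and leaves $B_\mu$ unchanged. By Proposition~\ref{prop:criterion},
\begin{equation}\label{eq:times}
\{s>0:\mu^{\boxplus s}\text{ is not unimodal}\}=\{1/A_\mu(z):z\in B_\mu\}.
\end{equation}
This proves parts 1 and 2. Now let $\mu=\mu_1\boxplus\mu_2$ and $z\in B_\mu$. Since $J_\mu=J_{\mu_1}+J_{\mu_2}$, we have $z\in B_{\mu_i}$ for some $i$. Then $1/A_\mu(z)\leq1/A_{\mu_i}(z)\leq T(\mu_i)$, and part 3 follows from \eqref{eq:times}.
\end{proof}

\begin{cor}\label{cor:one}
For a freely infinitely divisible $\mu$ the following are equivalent:
\begin{enumerate}[{\rm (i)}]
\item $T(\mu)\leq1$;
\item $\mu^{\boxplus s}$ is unimodal for every $s\geq1$;
\item $xJ_\mu(z)\geq0$ whenever $0<y<|x|$ and $A_\mu(z)<1$.
\end{enumerate}
The class of such distributions is closed under $\boxplus$ and under $D_c$, $c\in\R$.
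\end{cor}

\begin{proof}
The set \eqref{eq:times} is open, because $B_\mu$ is open and $\partial_yA_\mu<0$ on it. This gives the equivalences. The last statement follows from Theorem~\ref{thm:criterion} and the identity $(D_c\mu)^{\boxplus s}=D_c(\mu^{\boxplus s})$.
\end{proof}

\begin{rem}\label{rem:bounded}
Suppose that $\Sigma_\mu\neq0$ is supported in $[-M,M]$. If $z\in B_\mu$, then \eqref{eq:AJ} forces $|x||z|^2<(x^2-y^2)M$, so $|z|<M$. By \eqref{eq:times}, $T(\mu)\leq4M^2/\Sigma_\mu(\R)$. This recovers Proposition~\ref{prop:known}(iii).
\end{rem}

\begin{rem}\label{rem:reflect}
We have $J_{D_{-1}\mu}(x+iy)=-J_\mu(-x+iy)$. Moreover, if $\nu$ is concentrated on $(0,\infty)$, then the integrand of $J_\mu$ is negative for $0<y<-x$. In that case $B_\mu$ is contained in the sector $0<\arg z<\pi/4$.
\end{rem}

\section{The classes $\calU_\alpha$}

In this section we prove Theorem~\ref{thm:threshold}. In Section 4.1 we evaluate the criterion on a pure power. Section 4.2 shows that the pure power is the worst case, and Section 4.3 gives the non-unimodal examples.

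\subsection{The critical exponent}

For $0<\varphi<\pi/4$ put $Q(t):=1-2t\cos\varphi+t^2$ and
\[
j(t):=\frac{t^2(\cos\varphi-t\cos2\varphi)}{Q(t)^2},\qquad
k(t):=1-\frac{t^2}{Q(t)}=\frac{1-2t\cos\varphi}{Q(t)}.
\]
Both functions are bounded and are $O(1/|t|)$ at infinity. On $(0,\infty)$ each changes sign once, from positive to negative. For $k$ this happens at $t_0$ and for $j$ at $t_1$, where
\[
t_0:=\frac1{2\cos\varphi}<1<t_1:=\frac{\cos\varphi}{\cos2\varphi}.
\]
Also $j>0$ on $(-\infty,0)$. From \eqref{eq:AJ} we have
\begin{equation}\label{eq:polar}
J_\mu(Re^{i\varphi})=\frac{a\cos\varphi}{R}+R\int_\R j(t/R)\,\nu(\rmd t),\qquad
1-A_{\Pi(1,\rho)}(Re^{i\varphi})=\int_\R k(t/R)\,\rho(\rmd t).
\end{equation}
For $0<\alpha<1$ define
\[
I_\alpha(\varphi):=\int_0^\infty j(t)t^{\alpha-1}\,\rmd t,\qquad E_\alpha(\varphi):=\int_0^\infty k(t)t^{\alpha-1}\,\rmd t.
\]

\begin{lem}\label{lem:mellin}
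Equation \eqref{eq:alpha} has a unique solution $\alpha_*$ in $(0,1)$, and $\alpha_*>1/2$. Moreover:
\begin{enumerate}[{\rm (i)}]
\item if $0<\alpha\leq\alpha_*$, then $I_\alpha(\varphi)\geq0$ for all $\varphi\in(0,\pi/4)$;
\item if $\alpha_*<\alpha<1$, then $I_\alpha(\varphi)>0$ for small $\varphi$, and there is $\varphi\in(0,\pi/4)$ with $I_\alpha(\varphi)<0$ and $E_\alpha(\varphi)<0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $z=Re^{i\varphi}$ and $\chi:=(1-\alpha)\pi+(1+\alpha)\varphi$. Note that
\begin{equation}\label{eq:k}
k(t/R)=1-\frac{t^2}{|z-t|^2}=\frac1y\Im\frac{z^2}{z-t}.
\end{equation}
Euler's integral $\int_0^\infty t^{\alpha-1}(t-z)^{-1}\rmd t=\pi(-z)^{\alpha-1}/\sin\pi\alpha$ therefore gives
\begin{equation}\label{eq:E}
\int_0^\infty k(t/R)\,t^{\alpha-1}\rmd t=-\frac{\pi}{\sin\pi\alpha}\cdot\frac{R^\alpha\sin\chi}{\sin\varphi}.
\end{equation}
As in \eqref{eq:DA}, the operator $\frac12\calD$ maps $k(t/R)$ to $Rj(t/R)$. We apply it to \eqref{eq:E} and put $R=1$. Differentiation under the integral is allowed, since the derivatives of \eqref{eq:k} in $x$ and $y$ are $O(1/(1+t))$, locally uniformly in $z$. We obtain
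\[
I_\alpha(\varphi)=\frac{\pi}{2\sin\pi\alpha}\big[(1-\alpha)\cot\varphi\sin\chi-(1+\alpha)\cos\chi\big]
=\frac{\pi(1+\alpha)}{2\sin\pi\alpha}\cdot\frac{\sin(\chi-\theta)}{\sin\theta},
\]
where $\theta:=\arctan\left(\frac{1+\alpha}{1-\alpha}\tan\varphi\right)\in(\varphi,\pi/2)$. The number $d_\alpha(\varphi):=\chi-\theta$ lies in $(-\pi/2,\pi)$, so it has the same sign as $I_\alpha(\varphi)$. Now $d_\alpha(0+)=(1-\alpha)\pi>0$ and
\[
d_\alpha'(\varphi)=(1+\alpha)\left(1-\frac{1-\alpha}{(1-\alpha)^2+4\alpha\sin^2\varphi}\right).
\]
Hence $d_\alpha$ attains its minimum on $(0,\pi/4)$ where $\sin\varphi=\frac12\sqrt{1-\alpha}$. At this point $\sin\theta=\frac12(1+\alpha)$, so the minimum equals
\[
\Delta(\alpha):=(1-\alpha)\pi+(1+\alpha)\arcsin\frac{\sqrt{1-\alpha}}2-\arcsin\frac{1+\alpha}2.
\]
For each $\varphi$, $d_\alpha(\varphi)$ is strictly decreasing in $\alpha$, and therefore so is $\Delta$. Since $\Delta(1/2)>0$ and $\Delta(1)=-\pi/2$, there is a unique zero $\alpha_*$, and it lies in $(1/2,1)$. This proves the statements about $I_\alpha$. Finally, if $d_\alpha(\varphi)<0$, then $0<\chi<\theta<\pi/2$, and $E_\alpha(\varphi)<0$ by \eqref{eq:E}.
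\end{proof}

\subsection{Unimodality for $\alpha\leq\alpha_*$}

\begin{prop}\label{prop:below}
If $\mu\in\calU_{\alpha_*}$, then $\mu^{\boxplus s}$ is unimodal for all $s>0$.
\end{prop}

\begin{proof}
First let $\mu\in\calU_\alpha$ with any $\alpha\in(0,1)$. Since $h$ is non-increasing on $(0,\infty)$ and $j$ changes sign at $t_1$, we have $j(t)h(Rt)\geq j(t)h(Rt_1)$ for all $t>0$. The semicircular component and the negative half-line make non-negative contributions to $J_\mu$ in \eqref{eq:polar}. Therefore
\begin{equation}\label{eq:compare}
J_\mu(Re^{i\varphi})\geq R^{1+\alpha}\int_0^\infty j(t)h(Rt)t^{\alpha-1}\rmd t\geq R^{1+\alpha}h(Rt_1)I_\alpha(\varphi).
\end{equation}
For $\alpha=\alpha_*$ the right hand side is non-negative by Lemma~\ref{lem:mellin}. This is \eqref{eq:linear} for $x>0$. The case $x<0$ follows from Remark~\ref{rem:reflect}, as $D_{-1}\mu\in\calU_{\alpha_*}$.
\end{proof}

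Theorem~\ref{thm:criterion} lets us combine this with Proposition~\ref{prop:known}(ii).

\begin{cor}
If $\mu_1\in\calU_{\alpha_*}$, for instance if $\mu_1$ is freely self-decomposable, and if $\mu_2\in\calU_1$ is symmetric, then $(\mu_1\boxplus\mu_2)^{\boxplus s}$ is unimodal for all $s>0$.
\end{cor}

\subsection{Non-unimodality for $\alpha>\alpha_*$}

\begin{prop}\label{prop:above}
Let $\alpha_*<\beta<1$. Let $\rho$ be a probability measure on $(0,\infty)$ with density $t^{\beta-1}h(t)$, where $h$ is bounded and the limit $h(0+)$ exists and is positive. Then $\Pi(s,\rho)$ is not unimodal for any $s<1$ close enough to $1$.
\end{prop}

\begin{proof}
Let $\mu=\Pi(1,\rho)$ and fix $\varphi$ with $I_\beta(\varphi)<0$ and $E_\beta(\varphi)<0$. By \eqref{eq:polar} and dominated convergence, as $R\to0$,
\[
R^{-1-\beta}J_\mu(Re^{i\varphi})\to h(0+)I_\beta(\varphi),\qquad
R^{-\beta}\big(1-A_\mu(Re^{i\varphi})\big)\to h(0+)E_\beta(\varphi).
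\]
So for small $R$ the point $Re^{i\varphi}$ is in $B_\mu$, and $A_\mu(Re^{i\varphi})$ is greater than $1$ and tends to $1$. Hence $A_\mu(B_\mu)$ contains an interval $(1,1+\varepsilon)$, and we apply \eqref{eq:times}.
\end{proof}

For $\beta>0$ put $\rho_\beta(\rmd t):=\beta t^{\beta-1}\mathbf{1}_{(0,1)}(t)\,\rmd t$. Then $\Pi(s,\rho_\beta)\in\calU_\beta$ for all $s>0$.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
If $\alpha\leq\alpha_*$, then $\calU_\alpha\subset\calU_{\alpha_*}$ and Proposition~\ref{prop:below} applies. If $\alpha>\alpha_*$, choose $\beta$ with $\alpha_*<\beta<\min\{\alpha,1\}$ and apply Proposition~\ref{prop:above} to $\rho_\beta$.
\end{proof}

\begin{cor}\label{cor:conj}
The following hold.
\begin{enumerate}[{\rm (i)}]
\item The free Jurek class $\calU_1$ contains a non-unimodal distribution.
\item There is a unimodal free L\'evy process such that the classical L\'evy process with the same triplet is not unimodal.
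\item There is a free L\'evy process which is unimodal at all small and all large times, but not at all times. There is also a unimodal freely infinitely divisible $\mu$ such that $\mu\boxplus\mu$ is not unimodal.
\end{enumerate}
\end{cor}

\begin{proof}
Part (i) holds because $\alpha_*<1$.

For (ii), take $0<\beta\leq\alpha_*$, so that every $\Pi(s,\rho_\beta)$ is unimodal. The classical compound Poisson distribution with L\'evy measure $s\rho_\beta$ has an atom at $0$. If it is unimodal, its density is therefore non-increasing on $(0,\infty)$. For large $s$ this contradicts the law of large numbers. This classical obstruction is due to Wolfe \cite{Wol78}.

For (iii), take $\alpha_*<\beta<1$ and $\mu_0=\Pi(1,\rho_\beta)$. By \eqref{eq:compare}, Lemma~\ref{lem:mellin}(ii) and Remark~\ref{rem:reflect}, there is $\varphi_0>0$ such that $\varphi_0\leq\arg z<\pi/4$ on $B_{\mu_0}$. There $|z-t|\geq t\sin\varphi_0$ for $t>0$, so $A_{\mu_0}\leq1/\sin^2\varphi_0$. Thus the set \eqref{eq:times} for $\mu_0$ has a positive lower bound. It is bounded by Remark~\ref{rem:bounded} and non-empty by Proposition~\ref{prop:above}. Choose an element $s$ of this set which is less than twice its infimum, and put $\mu=\mu_0^{\boxplus s/2}$.
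\end{proof}

Part (i) proves Conjecture 4.7 of \cite{HS17} and part (ii) disproves Conjecture 4.6. We do not know whether the other implication in Conjecture 4.6, from classical to free, holds. Part (iii) shows that unimodality at the single time $s=1$ would not suffice for the closure property in Corollary~\ref{cor:one}.

\section{Free compound Poisson distributions $\Pi(s,\rho)$}

In this section we prove Theorem~\ref{thm:MP}. By Corollary~\ref{cor:one} and \eqref{eq:polar}, the task is to show that $\int k\,\rmd\rho>0$ implies $\int j\,\rmd\rho\geq0$. We compare the primitives of the two kernels in Section 5.1 and deduce the theorem in Section 5.2.

\subsection{Comparison of the kernels}

Fix $\varphi\in(0,\pi/4)$ and $\alpha\in[1/2,\alpha_*]$, and put
\[
\calJ(m):=\int_0^mj(t)t^{\alpha-1}\rmd t,\qquad\calK(m):=\int_0^mk(t)t^{\alpha-1}\rmd t.
\]

\begin{lem}\label{lem:Kneg}
We have $\calK(t_1)<0$.
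\end{lem}

\begin{proof}
Since $k(t)t^{\alpha-1/2}\leq k(t)t_0^{\alpha-1/2}$ for $t>0$, we may assume that $\alpha=1/2$. Put $\zeta:=e^{i\varphi/2}$, $\sigma:=\sqrt{t_1}$ and $\theta:=3\varphi/2$. By \eqref{eq:k},
\[
\calK(t_1)\sin\varphi=\Im\int_0^\sigma\frac{2\zeta^4\,\rmd u}{\zeta^2-u^2}
=\Im\left(\zeta^3\log\frac{\zeta+\sigma}{\zeta-\sigma}\right)=\xi\sin\theta-\omega\cos\theta,
\]
where the logarithm is written as $\xi-i\omega$ with $\xi>0$ and $0<\omega<\pi$. Using $|\zeta^2-t_1|=\sin\varphi/\cos2\varphi$, we find
\[
\cosh\xi=\frac{1+t_1}{|\zeta^2-t_1|}=\frac{\cos\theta}{\sin(\varphi/2)},\qquad
\cos\omega=\frac{1-t_1}{|\zeta^2-t_1|}=-\frac{\sin\theta}{\cos(\varphi/2)}.
\]
It follows that
\[
\xi\tan\theta=\frac{\sin(3\varphi/2)}{\sin(\varphi/2)}\cdot\frac{\xi}{\cosh\xi}\leq\frac{3\xi}{\cosh\xi},\qquad\omega\geq\frac\pi2+\theta.
\]
If $\varphi\geq\pi/8$, we use $\cosh\xi\geq1+\xi^2/2\geq\sqrt2\,\xi$ to get $\xi\tan\theta\leq3/\sqrt2<11\pi/16\leq\omega$. If $\varphi<\pi/8$, then $\cosh\xi>\cos(3\pi/16)/\sin(\pi/16)>4$. As $\xi\leq\log(2\cosh\xi)$ and $\log(2u)/u$ decreases for $u\geq4$, we get $\xi\tan\theta\leq\frac34\log8<\pi/2<\omega$. In both cases $\calK(t_1)<0$.
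\end{proof}

The function $\calK$ increases on $(0,t_0)$ and decreases afterwards. By the lemma it has a unique positive zero $m_0$, and $t_0<m_0<t_1$.

\begin{lem}\label{lem:ratio}
We have $\calJ\geq0$ on $[0,\infty)$, and $\calJ/\calK$ is non-decreasing on $(0,m_0)$.
\end{lem}

\begin{proof}
The function $\calJ$ increases on $(0,t_1)$ and then decreases to $I_\alpha(\varphi)\geq0$. This proves the first claim.

For the second we need $j\calK-k\calJ\geq0$. On $[t_0,m_0)$ this is clear, because $j>0$ and $k\leq0$ there. On $(0,t_0)$ write
\[
\frac{j(t)}{k(t)}=\frac{t^2}{Q(t)}\cdot\frac{\cos\varphi-t\cos2\varphi}{1-2t\cos\varphi}.
\]
Both factors are positive, and so are their derivatives $2t(1-t\cos\varphi)/Q(t)^2$ and $(1-2t\cos\varphi)^{-2}$. Thus $j/k$ is increasing, which gives $\calJ\leq(j/k)\calK$ on $(0,t_0)$.
\end{proof}

\subsection{Unimodality for $s\geq1$}

\begin{proof}[Proof of Theorem~\ref{thm:MP}]
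Unimodality of $X^\alpha$ means that
\[
\rho(\rmd t)=w\delta_M(\rmd t)+t^{\alpha-1}h(t)\mathbf 1_{(0,\infty)}(t)\,\rmd t
\]
for some $M\geq0$ and $w\geq0$, with $h$ non-decreasing on $(0,M)$ and non-increasing on $(M,\infty)$. Writing $h=\int_0^\infty\mathbf 1_{\{h>u\}}\,\rmd u$, we see that $\rho$ is a positive mixture of the measures
\begin{equation}\label{eq:layers}
\delta_M\qquad\text{and}\qquad t^{\alpha-1}\mathbf 1_{(l,m)}(t)\,\rmd t,\quad0\leq l\leq M\leq m<\infty.
\end{equation}
We check Corollary~\ref{cor:one}(iii) for $\Pi(1,\rho)$. By Remark~\ref{rem:reflect} we only need points $Re^{i\varphi}$ with $0<\varphi<\pi/4$. The hypothesis on $\rho$ is invariant under dilations, so we may take $R=1$. Thus we assume $\int k\,\rmd\rho>0$ and prove $\int j\,\rmd\rho\geq0$.

Suppose that $M\geq m_0$. Then $k(M)<0$, and $\calK(l)\geq\calK(M)\geq\calK(m)$ for $l\leq M\leq m$. So $k$ has a non-positive integral against every measure in \eqref{eq:layers}, contrary to the assumption. Hence $M<m_0$.

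Put $\kappa:=\calJ(M)/\calK(M)\geq0$ if $M>0$, and $\kappa:=0$ if $M=0$. Let $\Psi:=\calJ-\kappa\calK$. By Lemma~\ref{lem:ratio}, $\Psi\leq0$ on $[0,M]$ and $\Psi\geq0$ on $[M,m_0)$. Also $\Psi\geq0$ on $[m_0,\infty)$, since $\calJ\geq0\geq\calK$ there. Consequently $\Psi(m)-\Psi(l)\geq0$ for $l\leq M\leq m$.

Furthermore $j(M)-\kappa k(M)\geq0$. For $M>0$ this follows from $\Psi'(M)\geq0$, and for $M=0$ both terms vanish. So $j-\kappa k$ has a non-negative integral against every measure in \eqref{eq:layers}, and
\[
\int j\,\rmd\rho\geq\kappa\int k\,\rmd\rho\geq0.
\]
This proves the first assertion of part 1. If $\rho$ has density $g$ and $X$ or $\log X$ has a log-concave density, then $h(t)=t^{1/2}g(t)$ is a log-concave function of $t$ or of $\log t$, respectively. Hence $X^{1/2}$ is unimodal.

For part 2, choose $\beta$ with $\alpha_*<\beta<\min\{\alpha,1\}$. By Proposition~\ref{prop:above} there is $s_0<1$ such that $\Pi(s_0,\rho_\beta)$ is not unimodal. Let $\rho:=(1-s_0/s)\delta_0+(s_0/s)\rho_\beta$. Then $X^\alpha$ is unimodal with mode $0$, and $\Pi(s,\rho)=\Pi(s_0,\rho_\beta)$.
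\end{proof}

\begin{rem}
We do not claim that the lower bound $1/2$ is optimal. The restriction $s\geq1$ cannot be dropped, as $\rho=\delta_1$ shows. If $X^\alpha$ has mode $0$, however, Proposition~\ref{prop:below} gives unimodality for all $s>0$. By Corollary~\ref{cor:one}, every real linear combination of free random variables with distributions $\Pi(s_i,\rho_i)$ as in Theorem~\ref{thm:MP}(1) is unimodal.
\end{rem}

\section{Fuss-Catalan distributions $\mu(p,r)$}

In this section we prove Theorem~\ref{thm:FC}. Section 6.1 deals with times $s\geq1$ and Section 6.2 with times $s<1$. We write $q:=p-r$.

\subsection{Unimodality for linear combinations}

Not all the jump distributions $\mu(q,r)$ satisfy the hypothesis of Theorem~\ref{thm:MP}. We use instead the fact that they are Markov-Krein transforms of positive measures; see \cite{Kerov} for this notion.

\begin{prop}\label{prop:MK}
Let $\rho$ be a probability measure on $[0,\infty)$. Suppose that there is a compactly supported positive measure $\lambda$ on $[0,\infty)$, of mass at most $1$, such that
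\begin{equation}\label{eq:MK}
\int\frac{z}{z-t}\,\rho(\rmd t)=\exp\int\log\frac z{z-t}\,\lambda(\rmd t),\qquad z\in\C^+.
\end{equation}
Then $T(\Pi(1,\rho))\leq1$.
\end{prop}

\begin{proof}
Let $A$ and $J$ belong to $\Pi(1,\rho)$, and put $H(z):=\int z^2(z-t)^{-1}\rho(\rmd t)$. By \eqref{eq:k} we have $1-A=\Im H/y$, and by \eqref{eq:MK} we have $zH'/H=1-\int t(z-t)^{-1}\lambda(\rmd t)$. So \eqref{eq:DA} gives
\begin{equation}\label{eq:JH}
2yJ=\Im(z^2H')-2x\Im H=-\Im(\bar zH)-\Im\left(zH\int\frac{t}{z-t}\,\lambda(\rmd t)\right).
\end{equation}
Let $\varphi=\arg z\in(0,\pi/4)$ and assume that $A(z)<1$. Put
\[
\xi_t:=\arg(z-t)-\varphi\in[0,\pi-\varphi),\qquad\xi:=\int\xi_t\,\lambda(\rmd t),\qquad\delta:=\varphi-\xi\in(-\pi,\varphi].
\]
By \eqref{eq:MK}, $H(z)=|H(z)|e^{i\delta}$. Since $\Im H(z)>0$, we have $0<\delta<\pi/4$ and $0\leq\xi<\pi/4$. The law of sines gives $t/(z-t)=e^{-i(\varphi+\xi_t)}\sin\xi_t/\sin\varphi$, so \eqref{eq:JH} becomes
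\[
\frac{2y\sin\varphi}{|zH|}\,J=\sin\varphi\sin\xi-\int\sin\xi_t\sin(\delta-\xi_t)\,\lambda(\rmd t).
\]
The integrand equals $\frac12\sin2\xi_t\sin\delta-\sin^2\xi_t\cos\delta$, which is at most $\xi_t\sin\delta$. Hence the integral is at most $\xi\sin\delta$. On the other hand, $\cos\delta\geq\sin\delta$ gives
\[
\sin\varphi\sin\xi=\sin(\delta+\xi)\sin\xi\geq\sin\delta\,(\cos\xi+\sin\xi)\sin\xi\geq\xi\sin\delta.
\]
The last step holds because the derivative of $(\cos\xi+\sin\xi)\sin\xi$ is $\cos2\xi+\sin2\xi$, which is at least $1$ on $[0,\pi/4]$. Thus $J(z)\geq0$, and the result follows from Corollary~\ref{cor:one} and Remark~\ref{rem:reflect}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:FC}, part 1]
In case (i) of Proposition~\ref{prop:MSU} we have $T(\mu(p,r))=0$. In case (ii), $\mu(p,r)=\Pi(1,\mu(q,r))$ with $q\geq\max\{1,r\}$. The moment generating function of $\mu(q,r)$ is $\calB_q(w)^r$, where
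\[
\calB_q(w)=1+w\calB_q(w)^q,\qquad\sum_{n\geq0}\binom{qn}{n}w^n=\frac{\calB_q(w)}{q-(q-1)\calB_q(w)},
\]
see \cite[formulas (9)--(11)]{MP14}. Differentiating the first identity and using the second, we get
\[
\frac{w\calB_q'(w)}{\calB_q(w)}=\frac{\calB_q(w)-1}{q-(q-1)\calB_q(w)}=\frac1q\sum_{n\geq1}\binom{qn}{n}w^n.
\]
M{\l}otkowski and Penson \cite[Theorem 3.4]{MP14} proved that for $q\geq1$ the numbers $\binom{qn}{n}$ are the moments of a compactly supported probability measure $\lambda_q$ on $[0,\infty)$. Hence
\[
\calB_q(w)^r=\exp\left(-\frac rq\int\log(1-wt)\,\lambda_q(\rmd t)\right)
\]
near $w=0$. Putting $w=1/z$ and continuing analytically, we obtain \eqref{eq:MK} for $\rho=\mu(q,r)$ and $\lambda=(r/q)\lambda_q$. So $T(\mu(p,r))\leq1$. The statement about linear combinations follows from Corollary~\ref{cor:one}.
\end{proof}

\subsection{Phase transition}

For $q>1$, Forrester and Liu \cite[Proposition 2.1]{FL15} showed that the density $W_{q,r}$ of $\mu(q,r)$ is given by
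\[
W_{q,r}(t(\theta))=\frac{(\sin(q-1)\theta)^{q-r-1}\sin\theta\sin r\theta}{\pi(\sin q\theta)^{q-r}},\qquad
t(\theta):=\frac{(\sin q\theta)^q}{\sin\theta\,(\sin(q-1)\theta)^{q-1}}.
\]
Here $t(\theta)$ is a decreasing map of $(0,\pi/q)$ onto $(0,q^q(q-1)^{1-q})$, the interior of the support.

\begin{proof}[Proof of Theorem~\ref{thm:FC}, part 2]
The assumption $p\geq2r+1$ means that $r\leq q-1$. In particular $\mu(p,r)=\Pi(1,\mu(q,r))$. Put $\beta:=r/q\in(0,1)$ and $h(t):=t^{1-\beta}W_{q,r}(t)$. Then
\[
h(t(\theta))=\frac{\sin r\theta}{\pi}\left(\frac{\sin\theta}{\sin(q-1)\theta}\right)^\beta.
\]
Since $\cot r\theta\geq\cot(q-1)\theta$ and $r-\beta(q-1)=\beta$, we have
\begin{align*}
\frac{\rmd}{\rmd\theta}\log h(t(\theta))&=r\cot r\theta+\beta\cot\theta-\beta(q-1)\cot(q-1)\theta\\
&\geq\beta\big(\cot\theta+\cot(q-1)\theta\big)=\frac{\beta\sin q\theta}{\sin\theta\sin(q-1)\theta}>0.
\end{align*}
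So $h$ is non-increasing on $(0,\infty)$, and letting $\theta\to\pi/q$ gives $h(0+)=\sin(\pi\beta)/\pi>0$. In particular $\mu(p,r)\in\calU_\beta$.

If $\beta\leq\alpha_*$, then $T(\mu(p,r))=0$ by Proposition~\ref{prop:below}. If $\beta>\alpha_*$, then $T(\mu(p,r))\geq1$ by Proposition~\ref{prop:above}, and equality holds by part 1.
\end{proof}

In the region $p\geq2r+1$ the transition therefore takes place on the line $r/p=\alpha_*/(1+\alpha_*)=0.439\ldots$. For example, $\mu(7,3)^{\boxplus s}$ is unimodal for every $s>0$. In contrast, $\mu(9,4)^{\boxplus s}$ is unimodal for $s\geq1$ and fails to be so for $s$ slightly less than $1$.

\begin{thebibliography}{99}

\bibitem{BP99} H. Bercovici and V. Pata, Stable laws and domains of attraction in free probability theory (with an appendix by P. Biane), \textit{Ann. of Math.} \textbf{149} (1999), 1023--1060.

\bibitem{BV93} H. Bercovici and D. Voiculescu, Free convolution of measures with unbounded support, \textit{Indiana Univ. Math. J.} \textbf{42} (1993), 733--773.

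\bibitem{FL15} P. J. Forrester and D.-Z. Liu, Raney distributions and random matrix theory, \textit{J. Stat. Phys.} \textbf{158} (2015), 1051--1082.

\bibitem{HaT14} U. Haagerup and S. Thorbj{\o}rnsen, On the free gamma distributions, \textit{Indiana Univ. Math. J.} \textbf{63} (2014), 1159--1194.

\bibitem{HS17} T. Hasebe and N. Sakuma, Unimodality for free L\'evy processes, \textit{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{53} (2017), 916--936. Numbering as in arXiv:1508.01285.

\bibitem{HT16} T. Hasebe and S. Thorbj{\o}rnsen, Unimodality of the freely selfdecomposable probability laws, \textit{J. Theoret. Probab.} \textbf{29} (2016), 922--940. Numbering as in arXiv:1309.6776.

\bibitem{Huang} H.-W. Huang, Supports, regularity, and $\boxplus$-infinite divisibility for measures of the form $(\mu^{\boxplus p})^{\uplus q}$, arXiv:1209.5787.

\bibitem{Jur88} Z. J. Jurek, Random integral representations for classes of limit distributions similar to L\'evy class $L_0$, \textit{Probab. Theory Related Fields} \textbf{78} (1988), 473--490.

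\bibitem{Kerov} S. Kerov, Interlacing measures, in \textit{Kirillov's Seminar on Representation Theory}, Amer. Math. Soc. Transl. Ser. 2, vol. 181, 1998, 35--83.

\bibitem{MP67} V. A. Marchenko and L. A. Pastur, Distribution of eigenvalues for some sets of random matrices, \textit{Math. USSR-Sb.} \textbf{1} (1967), 457--483.

\bibitem{Med67} P. Medgyessy, On a new class of unimodal infinitely divisible distribution functions and related topics, \textit{Studia Sci. Math. Hungar.} \textbf{2} (1967), 441--446.

\bibitem{Mlot} W. M{\l}otkowski, Fuss-Catalan numbers in noncommutative probability, \textit{Doc. Math.} \textbf{15} (2010), 939--955.

\bibitem{MP14} W. M{\l}otkowski and K. A. Penson, Probability distributions with binomial moments, \textit{Infin. Dimens. Anal. Quantum Probab. Relat. Top.} \textbf{17} (2014), 1450014. Numbering as in arXiv:1309.0595.

\bibitem{MSU} W. M{\l}otkowski, N. Sakuma and Y. Ueda, Free self-decomposability and unimodality of the Fuss-Catalan distributions, arXiv:1908.07887.

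\bibitem{Sil95} J. W. Silverstein, Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices, \textit{J. Multivariate Anal.} \textbf{55} (1995), 331--339.

\bibitem{Wol78} S. J. Wolfe, On the unimodality of infinitely divisible distribution functions, \textit{Z. Wahrsch. Verw. Gebiete} \textbf{45} (1978), 329--335.

\bibitem{Yam78} M. Yamazato, Unimodality of infinitely divisible distribution functions of class $L$, \textit{Ann. Probab.} \textbf{6} (1978), 523--531.

\end{thebibliography}

\end{document}
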